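# False fixed points in the statistical completion of a partially identified graph, with a sharp threshold for hub genes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The SCPG method of Yu *and others* (2015), like the SPACE method that it modifies, alternates between a joint regression and an update of the diagonal of the concentration matrix. We ask whether this iteration finds the true matrix when nothing is left to complete. Throughout, the variables are Gaussian with unit variances and the node weights are equal.

Suppose that the true graph is a forest, its edges are pre-identified, all other pairs are held at zero, and the covariance matrix is known exactly. We prove that the truth is the only fixed point if every squared multiple correlation is below an algebraic constant $R_*^2\approx0.7795$, and that no larger constant has this property. If all of them are at most $1/2$, the iteration converges to the truth at a doubly exponential rate.

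For one hub with many equally weak neighbors, $R_*^2$ is also the exact threshold for the large-sample accuracy of the algorithm from its prescribed start. Between $R_*^2$ and about $0.8905$, the estimate of the hub's diagonal entry settles near a value less than half the true one. We prove this for a pre-identified star with a sufficiently large penalty, and for a gene with many independent regulators with any penalty of order $o(n)$. The second case includes SPACE itself.

*Keywords:* Alternating algorithm; Concentration matrix; Fixed point; Gaussian graphical models; Hub gene; Partially identified graph.

## 1. INTRODUCTION

Highly connected genes are often the main reason for estimating a gene regulatory network, and many of their connections may already be recorded in databases. The expression of such a gene can also be largely predictable from that of its neighbors. In this paper, we show that this predictability determines whether a regression-based estimate of the network can be trusted, even when the recorded connections are correct and complete.

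Let $(X_1,\ldots,X_p)$ be Gaussian with mean 0, unit variances, positive definite covariance matrix $\Sigma$ and concentration matrix $\Omega=(\sigma^{ij})$. Its graph has edge set $E=\{(i,j):i\ne j,\ \sigma^{ij}\ne0\}$. Let $R_i^2$ be the squared multiple correlation of $X_i$ with the other variables, and write
$$A_i=\sigma^{ii}=\frac1{1-R_i^2},\qquad Q_i=A_i-1=\frac{R_i^2}{1-R_i^2}.$$

Meinshausen and Bühlmann (2006) estimate $E$ by separate lasso regressions. Peng *and others* (2009) link these regressions through the partial correlations in their sparse partial correlation estimation (SPACE) method. Yu *and others* (2015) remove the penalty from a pre-identified edge set $\mathcal K$, and call the result statistical completion of a partially identified graph (SCPG). The linked regressions involve the unknown diagonal of $\Omega$, which both methods re-estimate repeatedly from the residuals.

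The theory of these methods does not cover that iteration. Peng *and others* (2009) assume that an accurate estimate of the diagonal is available, and Yu *and others* (2015) analyze a linear model built from the true diagonal. The closest earlier work is that of Khare *and others* (2015). They compute three-variable examples in which the SPACE iterates alternate between two matrices, and propose a convex replacement, CONCORD. Bogdan *and others* (2025) report numerical instability of SPACE on cancer data. We know of no earlier convergence theorem for the iteration, or proof that it can settle at a wrong answer however large the sample.

Pre-identification isolates this issue. If $\mathcal K=E$ and the data are unlimited, there is no shrinkage of true edges, no selection error and no sampling error. We show that the algorithm can nevertheless fail, and we find the exact value of $\max_iR_i^2$ at which false solutions first become possible on a forest.

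The paper is organized in four further sections. Section 2 reduces the algorithm on a forest to a system of averaging equations. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The proofs are in the appendices.

## 2. THE ALGORITHM ON A PRE-IDENTIFIED FOREST

Let $S$ be the sample correlation matrix of $n$ independent observations. Given a working diagonal $d\in(0,\infty)^p$ and symmetric coefficients $\rho^{ij}$, put $\beta_{ij}=\rho^{ij}\sqrt{d_j/d_i}$. Let $V_i$ be the variance of $X_i-\sum_{j\ne i}\beta_{ij}X_j$ computed from $S$. With the equal weights used by Yu *and others* (2015), one cycle is as follows.

- Step 1: Minimize $\frac n2\sum_iV_i+\lambda\sum_{i<j,\,(i,j)\notin\mathcal K}|\rho^{ij}|$ over $\rho$.
- Step 2: Replace $d_i$ by $F_i(d)=1/V_i$, evaluated at the minimizer.

The iterates are $d^{(0)}=(1,\ldots,1)$ and $d^{(t+1)}=F(d^{(t)})$. The estimate $\hat\Omega$ attached to $d$ has diagonal $d$ and off-diagonal entries $-d_i\beta_{ij}$. When $S$ is positive definite, the minimizer is unique and $F$ is continuous. The choice $\mathcal K=\emptyset$ gives SPACE.

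The *population iteration on $\mathcal K$* takes $S=\Sigma$ and holds the pairs outside $\mathcal K$ at zero, which corresponds to $\lambda=\infty$. If $\mathcal K\supseteq E$, the true diagonal is a fixed point, since the true coefficients then minimize each $V_i$ separately. We call any other fixed point *false*.

Now consider the population iteration when $\mathcal K=E$ is a forest. For an edge with correlation $r_{ij}$, put $q_{ij}=r_{ij}^2/(1-r_{ij}^2)$. Then $\sigma^{ij}=-r_{ij}/(1-r_{ij}^2)$ and $Q_i=\sum_jq_{ij}$, where sums over $j$ run over the neighbors of $i$. Write the estimate of $\sigma^{ij}$ as $\theta_{ij}\sigma^{ij}$, and define $\phi_i$ by
$$d_i=\phi_i+\sum_jq_{ij}\theta_{ij}.\tag{2.1}$$
The neighbors of $i$ are independent given $X_i$. Hence
$$V_i=\Big(1-\sum_j\beta_{ij}r_{ij}\Big)^2+\sum_j\beta_{ij}^2(1-r_{ij}^2)=c_i\Big(\phi_i^2+\sum_jq_{ij}\theta_{ij}^2\Big),\qquad c_i=d_i^{-2}.\tag{2.2}$$
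Differentiating $\sum_iV_i$ with respect to $\theta_{ij}$ shows that Step 1 gives
$$\theta_{ij}=\frac{c_i\phi_i+c_j\phi_j}{c_i+c_j}.\tag{2.3}$$
At the truth, every $\phi_i$ and $\theta_{ij}$ equals one.

Our thresholds come from the function
$$h(x)=\frac{(1+x^2)^2}{x^3-1},\qquad x>1.$$
Its derivative has the sign of $x^3-3x-4$, so it has a unique minimum, at
$$x_*=(2+\sqrt3)^{1/3}+(2-\sqrt3)^{1/3}\approx2.1958 .$$
We define
$$Q_*=h(x_*)\approx3.5350,\qquad R_*^2=\frac{Q_*}{1+Q_*}\approx0.7795 .$$
For $Q>Q_*$, let $x_-<x_*<x_+$ be the two solutions of $h(x)=Q$. Finally, let $Q_{**}\approx8.135$ be the value of $h$ at the real root of $3x^3=x+4$. It corresponds to $R^2\approx0.8905$.

## 3. FIXED POINTS AND ASYMPTOTIC ERRORS

We first consider forests of any size and shape, with arbitrary edge correlations.

**Theorem 3.1** Suppose that $E$ is a forest and $\max_iR_i^2<R_*^2$. Then the population iteration on $E$ has no false fixed point. Conversely, for every $R^2\in(R_*^2,1)$ there is a star with $\max_iR_i^2=R^2$ whose population iteration has a false fixed point.

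*Proof.* See Appendix A for the first assertion and Appendix D.2 for the second. □

A smaller bound also gives convergence, at a rate that does not depend on the number of genes or their degrees.

**Theorem 3.2** Suppose that $E$ is a forest and $\max_iR_i^2\le1/2$. Then the population iteration on $E$ satisfies
$$0\le\sigma^{ii}-d_i^{(t)}\le3\,(2\sqrt2/3)^{2^t}\qquad\text{for all }i\text{ and }t.$$

*Proof.* See Appendix B. □

We next turn to the penalized algorithm run on data. Let gene 0 be a hub with neighbors $1,\ldots,D$, so that $p=D+1$. Fix $Q>0$, and let $A=\sigma^{00}=1+Q$. We consider two settings.

**(H1) A pre-identified star.** The graph is the star with $q_{0l}=Q/D$ for all $l$, and $\mathcal K=E$. We let $D\to\infty$ and $n/(D\log D)\to\infty$. The penalty satisfies $\lambda\ge C_Q(\sqrt{n\log D}+n/D)$, where $C_Q$ is a sufficiently large constant. For $n\le D^2$, this permits the customary order $\sqrt{n\log p}$.

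**(H2) A gene with independent regulators.** The variables $X_1,\ldots,X_D$ are independent and $X_0=a\sum_lX_l+\xi$, where $Da^2=Q/A$ and $\xi$ is independent noise of variance $1/A$. The set $\mathcal K$ is arbitrary. We let $n\to\infty$ and $\lambda/n\to0$, with $D$ fixed.

**Theorem 3.3** Fix $\eta>0$. Assume (H1), or assume (H2) with $D$ sufficiently large in terms of $Q$ and $\eta$. The following hold with probability tending to one.

(a) If $Q<Q_*$, then $\limsup_t|d_0^{(t)}-\sigma^{00}|\le\eta$.

(b) If $Q>Q_*$, then $d_0^{(t)}<x_+<\sigma^{00}-1$ for every $t$.

(c) If $Q_*<Q<Q_{**}$, then $\limsup_t|d_0^{(t)}-x_-|\le\eta$, and $x_-<\sigma^{00}/2$.

*Proof.* See Appendices C and D. □

Part (b) holds for all iterations simultaneously, so no stopping rule restores consistency. Under (H1), the proof also shows that no false edge is ever selected, so the estimated graph gives no warning. Setting (H2) includes SPACE and the classical scaling $\lambda\asymp\sqrt n$.

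In both settings, the hub's diagonal entry approximately follows the map
$$f(x)=\frac{A}{1+Qg(x)^2},\qquad g(x)=\frac{x(A-x)}{A+x^2}.\tag{3.1}$$
The truth $A$ is always an attracting fixed point of $f$. When $Q$ passes $Q_*$, the two further fixed points $x_\pm$ appear between the starting value and the truth. When $Q$ passes $Q_{**}$, the lower one becomes unstable.

Our last result concerns graphs that may have cycles.

**Theorem 3.4** (a) Let $E$ be any graph and $\mathcal K\supseteq E$. A fixed point of the population iteration on $\mathcal K$ is the true one if and only if every $X_i$ has positive covariance with its own fitted residual.

(b) For every $\epsilon>0$, there is a model with a complete graph and $\max_iR_i^2<\epsilon$ whose population iteration on $E$ has a false fixed point.

*Proof.* See Appendix E. □

Thus the forest assumption in Theorem 3.1 cannot be dropped, but a sign check identifies false population fixed points on any graph.

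## 4. NUMERICAL ILLUSTRATION

False fixed points do not require a large network. Consider a hub with six neighbors, each having correlation $13/\sqrt{340}\approx0.705$ with it. Then $q_{0l}=169/171$ and $\sigma^{00}=395/57\approx6.93$. Substitution in (2.1)–(2.3) shows that
$$d_0=\tfrac83,\qquad d_l=\tfrac{16}9,\qquad\phi_0=-\tfrac45,\qquad\phi_l=\tfrac65,\qquad\theta_{0l}=\tfrac{38}{65}$$
is an exact fixed point of the population iteration. From the prescribed start, the first values of $d_0^{(t)}$ are
$$1,\quad2.46,\quad2.81,\quad2.73,\quad2.69,\quad2.67 .$$
A user monitoring these values would see rapid convergence.

Table 1 gives the limits under (H1). By (D.2), when the hub's diagonal settles at $x$, the vector of its off-diagonal entries is multiplied by $\theta=x(1+x)/(A+x^2)$. The vector of its partial correlations is multiplied by $\theta\sqrt{A/x}$. The two errors partly cancel in the partial correlations, and they cancel almost exactly in the seven-gene example. The concentration matrix is substantially wrong throughout the range of Theorem 3.3(c).

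Table 1. *Limits of the SCPG estimates for a pre-identified star, computed from the formulas above*

| Hub $R^2$ | True $\sigma^{00}$ | Limit of $\hat\sigma^{00}$ | Factor on $\sigma^{0l}$ | Factor on $\rho^{0l}$ |
|---|---|---|---|---|
| 0.750 | 4.00 | 4.00 | 1.00 | 1.00 |
| Just above $R_*^2$ | 4.53 | 2.20 | 0.75 | 1.08 |
| 0.800 | 5.00 | 1.64 | 0.56 | 0.98 |
| 0.850 | 6.67 | 1.33 | 0.37 | 0.82 |
| 0.875 | 8.00 | 1.24 | 0.29 | 0.74 |

## 5. CONCLUSION

Knowing the whole graph and having unlimited data do not ensure that the SCPG iteration recovers the concentration matrix. With unit variances and equal weights, $R_*^2$ is the largest bound on the squared multiple correlations that excludes false population fixed points on all forests. In two hub models, the same constant separates success from failure of the algorithm run on data. Damping Step 2 does not remove the failure, because the trapping set in Appendix D is convex.

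We have not determined whether the population iteration converges on every forest with $1/2<\max_iR_i^2<R_*^2$. Theorem 3.1 shows only that, if it converges to a positive diagonal, the limit is correct. Above $Q_{**}$, we prove that the iterates stay away from the truth but do not describe their long-run behavior. The thresholds for other node weights also remain to be found.

## APPENDIX A. UNIQUENESS ON FORESTS

For a real number $\gamma$, put $u_i=(\phi_i-\gamma)/d_i^2$. Equation (2.3) becomes
$$\theta_{ij}-\gamma=\frac{u_i+u_j}{c_i+c_j}.\tag{A.1}$$
At a fixed point, (2.1) and (2.2) give
$$d_i=\phi_i+\sum_jq_{ij}\theta_{ij}=\phi_i^2+\sum_jq_{ij}\theta_{ij}^2,\tag{A.2}$$
and therefore
$$\sum_jq_{ij}\theta_{ij}(\theta_{ij}-\gamma)=d_i(1-\gamma-\phi_id_iu_i).\tag{A.3}$$

**Lemma A.1** At a fixed point, if $0\le\gamma<1$ and $\max_iu_i\ge-\min_iu_i$, then $\max_iu_i\le1-\gamma$.

*Proof.* Let $i$ maximize $u_i$, and suppose that $u_i>1-\gamma$. Then $\phi_i>0$. By (A.1), $\theta_{ij}\ge\gamma\ge0$ for all neighbors $j$. Hence $d_i\ge\phi_i$ by (A.2), and $\phi_id_i<1$ by (A.3). It follows that $\phi_i<1$ and
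$$d_i^2<\frac{\phi_i-\gamma}{1-\gamma}\le\phi_i<1 .$$
By (A.2),
$$\sum_jq_{ij}\theta_{ij}(\theta_{ij}-1)=\phi_i(1-\phi_i),\qquad\sum_jq_{ij}\theta_{ij}=d_i-\phi_i<1-\phi_i .$$
So some neighbor $j$ has $\theta_{ij}-1>\phi_i$. By (2.3), this neighbor has $\phi_j>1$. Since $d_j\ge\phi_j^2$, (2.3) also gives
$$\theta_{ij}-1<d_i^2\,\frac{\phi_j-1}{d_j^2}<d_i^2<\phi_i,$$
which is a contradiction. □

Now suppose that every $Q_i<Q_*$ and that $d$ is a false fixed point. We will find a node with $Q_i\ge Q_*$.

### A.1 Choice of the node

First take $\gamma=0$. If the smallest $u_i$ is negative, then $\phi_i<0$, and (A.2) requires some $\theta_{ij}>0$. By (A.1), $u_j>-u_i$, and Lemma A.1 gives $u_i>-1$. Thus $\phi_k+d_k^2>0$ for every $k$.

From now on, take
$$\gamma=\min_k\frac{\phi_k+d_k^2}{1+d_k^2}>0,\qquad\alpha=1-\gamma .$$
If $\gamma\ge1$, then all $\phi_k$ and $\theta_{kj}$ are at least one. Equation (A.2) forces them all to equal one, and the fixed point is the true one. Hence $0<\gamma<1$.

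Let $i$ attain the minimum. By construction, $\min_ku_k=u_i=-\alpha$. Lemma A.1 excludes $\max_ku_k>\alpha$, so (A.1) gives $\theta_{ij}\le\gamma$ for every neighbor $j$.

For the rest of this appendix, write $d=d_i$ and $a=-\phi_i$. Then
$$\gamma=\frac{d^2-a}{1+d^2},\qquad\alpha=\frac{1+a}{1+d^2},\qquad\gamma+a=\alpha d^2,$$
and (A.2) and (A.3) read
$$\sum_jq_{ij}\theta_{ij}=d+a,\qquad\sum_jq_{ij}\theta_{ij}(\theta_{ij}-\gamma)=\alpha d(1-ad).\tag{A.4}$$

### A.2 The case $ad\ge1$

Here $d^2>a\ge1/d$, so $d>1$. Since $\theta_{ij}\le\gamma$,
$$Q_i\ge\frac{d+a}{\gamma}=\frac{(d+a)(1+d^2)}{d^2-a}\ge\frac{(d+1/d)(1+d^2)}{d^2-1/d}=h(d)\ge Q_* .$$

### A.3 The case $ad<1$

By (A.4), some $\theta_{ij}$ is negative. We first bound how negative it can be. For every node $k$, (A.2) gives
$$\phi_k(\phi_k-1)=\sum_jq_{kj}\theta_{kj}(1-\theta_{kj})\le Q_k/4<0.96,$$
so $\phi_k>-0.6$.

Put $z=\gamma+a$ and $M=\gamma+0.6$, so that $0<z<M$. For a neighbor $j$, put $y=\alpha d_j^2$. Since $u_j\ge-\alpha$, we have $\gamma-\phi_j\le\min(y,M)$. By (2.3),
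$$\gamma-\theta_{ij}=\frac{z(y+\gamma-\phi_j)}{z+y}\le\frac{z\{y+\min(y,M)\}}{z+y}\le\frac{2zM}{z+M}.$$
The last step holds because the middle bound increases in $y$ up to $M$ and decreases afterwards. Thus $\theta_{ij}\ge-m$, where
$$m=\frac{2zM}{z+M}-\gamma=\frac{0.6\gamma+a(\gamma+1.2)}{2\gamma+a+0.6}.$$
We have $m>0$ because some $\theta_{ij}$ is negative. Expanding $\sum_jq_{ij}(\gamma-\theta_{ij})(\theta_{ij}+m)\ge0$ and using (A.4) gives
$$Q_i\gamma\ge d+a+\frac{\alpha d(1-ad)}{m}.\tag{A.5}$$

*Suppose that $a>0$.* The harmonic mean is at most the arithmetic mean, and $a<0.6$, so $m\le(a+0.6)/2\le3(1+a)/8$. Multiplying (A.5) by $1+d^2$ yields
$$(Q_i-Q_*)(d^2-a)\ge(d+a)(1+d^2)+\tfrac83d(1-ad)-Q_*(d^2-a).$$
The right side is affine in $a$. At $a=0$ it equals $d(d^2-Q_*d+11/3)$, which is positive because $Q_*^2<44/3$. At $a=1/d$ it equals $\{(1+d^2)^2-Q_*(d^3-1)\}/d$, which is nonnegative for all $d>0$. Since $0<a<1/d$ and $d^2>a$, we obtain $Q_i\ge Q_*$.

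*Suppose that $a\le0$.* Write $a=-s\gamma$. Then $m>0$ implies $0\le s<1/2$, and
$$m\le\frac{0.6\gamma(1-2s)}{1.5\gamma+0.6}\le0.3(1-2s).$$
Since $(1-s)/(1-2s)\ge1+s$, this gives $(1-s)(1+1/m)\ge13/3$. Also $d^2=\gamma(1-s)/\alpha$, and
$$1+\alpha/m=\gamma+\alpha(1+1/m)\ge2\sqrt{\gamma\alpha(1+1/m)} .$$
Therefore (A.5) implies
$$Q_i\ge\frac d\gamma\Big(1+\frac\alpha m\Big)-s\ge2\sqrt{(1-s)(1+1/m)}-s>2\sqrt{13/3}-\tfrac12>3.6>Q_* .$$

Every case contradicts $Q_i<Q_*$. □

## APPENDIX B. PROOF OF THEOREM 3.2

Suppose that $1\le d_i\le A_i$ for all $i$, and that
$$\alpha:=\max_i\frac{A_i-d_i}{A_i+d_i^2}\le\frac13 .$$
Both conditions hold at the start, because $A_i\le2$. Define $u_i$ as in (A.1) with $\gamma=1-\alpha$, and put $\pi_{ij}=c_i/(c_i+c_j)$. Equation (2.1) becomes
$$u_i+\sum_jq_{ij}\pi_{ij}(u_i+u_j)=\frac{d_i-\gamma A_i}{d_i^2}.$$
The right side is at least $-\alpha$ by the definition of $\alpha$. It is at most $\alpha$ because $1\le d_i\le A_i$. At a node maximizing $|u_i|$, no term on the left has sign opposite to $u_i$. Hence $|u_i|\le\alpha$ for every $i$.

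The interval $[u_i-\alpha,u_i+\alpha]$ therefore contains both 0 and $u_i+u_j$, and so it contains $\pi_{ij}(u_i+u_j)$. This says that $|\theta_{ij}-\phi_i|\le\alpha d_i^2$.

Give $\phi_i$ weight one and $\theta_{ij}$ weight $q_{ij}$. By (2.1), their weighted mean is $d_i/A_i$. The weighted sum of squares about the mean is at most that about $\phi_i$, so
$$0\le\phi_i^2+\sum_jq_{ij}\theta_{ij}^2-\frac{d_i^2}{A_i}\le Q_i\alpha^2d_i^4 .$$
By (2.2), the updated entry is $d_i'=A_i/(1+e_i)$, with
$$0\le e_i\le A_i^3Q_i\alpha^2\le Q_i .$$
Thus $1\le d_i'\le A_i$, and
$$\frac{A_i-d_i'}{A_i+d_i'^2}=\frac{e_id_i'}{A_i+d_i'^2}\le\frac{e_i}{2\sqrt{A_i}}\le2\sqrt2\,\alpha^2 .$$
By induction, the value $\alpha_t$ at iteration $t$ satisfies $2\sqrt2\,\alpha_t\le(2\sqrt2/3)^{2^t}$. The theorem follows from $A_i-d_i^{(t)}\le6\alpha_t$. □

## APPENDIX C. THE LIMITING MAP

We use the following result, which goes back to Allwright (1978) and Singer (1978); see Liz *and others* (2003) for this form. Let a $C^3$ map of a compact interval into itself have a unique fixed point, at which its derivative has modulus less than one. Suppose that it has at most one critical point, which is a local extremum, and negative Schwarzian derivative elsewhere. Then every orbit converges to the fixed point.

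**Lemma C.1** For $Q\ne Q_*$, there is a compact interval $I\subset(0,\infty)$ that contains 1 and that $f$ maps into its interior. Moreover:

(a) if $Q<Q_*$, every orbit in $I$ converges to $A$, and $f'(A)=0$;

(b) if $Q>Q_*$, then $\max I<x_+<A-1$;

(c) if $Q_*<Q<Q_{**}$, every orbit in $I$ converges to $x_-$, with $|f'(x_-)|<1$ and $x_-<A/2$.

*Proof.* Expanding (3.1) gives
$$\frac1x-\frac1{f(x)}=\frac{(A-x)\{(1+x^2)^2-Q(x^3-1)\}}{x(A+x^2)^2}.\tag{C.1}$$

(a) By (C.1), $x<f(x)\le A$ on $(0,A)$. For $x\ge A$ we have $|g(x)|<1$, so $1<f(x)\le A$. Take $I=[1,A+1]$. After one step, every orbit increases to $A$. Also $f'(A)=0$, because $g(A)=0$.

(b) At $x=x_\pm$, substituting $Q=h(x)$ gives
$$A=x+1+\frac{2x^2+x+1}{x^3-1},\qquad g(x)=\frac{x+1}{x^2+1},\qquad f'(x)=-2+\frac{4(x^3-1)}{x^3+x}.\tag{C.2}$$
In particular, $x_+<A-1$. The first fraction in (C.2) is decreasing and $x_+>2.19$, so $A<x_++2.4$. Hence
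$$Ag(x_+)<1+\frac{3.4x_++1.4}{x_+^2+1}<2.7 .$$
On the other hand, $A>4.5$ gives
$$Ag(4/A)=\frac{4(1-4/A^2)}{1+16/A^3}>2.7 .$$
Therefore $f(4/A)<f(x_+)=x_+$. Choose $b$ with $\max\{x_-,f(4/A)\}<b<x_+$, and take $I=[4/A,b]$. By (C.1), $f(b)<b$.

The derivative $g'$ has the sign of $A-2x-x^2$, so $f$ first decreases and then increases on $(0,A)$. Its maximum on $I$ is thus attained at an endpoint, and is less than $b$. Also $0<g<\sqrt A/2$ on $I$, so
$$f>\frac{A}{1+QA/4}>\frac4A .$$
Thus $f$ maps $I$ into its interior.

(c) The only fixed point in $I$ is $x_-$, and $x_-<x_*<A/2$. The last expression in (C.2) increases with $x$. It equals $-1$ when $3x^3=x+4$ and equals 1 at $x_*$. Since $x_-$ decreases with $Q$, we have $|f'(x_-)|<1$ exactly when $Q_*<Q<Q_{**}$.

The function $g$ is rational of degree two with two real critical points, so it is a squaring composed on both sides with real Möbius maps. Consequently $f$ is a composition of squarings and real Möbius maps, and its Schwarzian derivative is negative away from its critical points. In $I$ it has at most one critical point, a minimum. The quoted result applies. □

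## APPENDIX D. PROOF OF THEOREM 3.3

### D.1 Reduction to one cycle

Take $I$ from Lemma C.1. For $0<\delta\le1/2$, let
$$B_\delta=\{d:\ d_0\in I,\ |d_l-1|\le\delta\text{ for }l=1,\ldots,D\}.$$
All constants below depend only on $Q$. We show that, for each fixed small $\delta$ and with probability tending to one,
$$|F_0(d)-f(d_0)|\le C\delta,\qquad|F_l(d)-1|\le\delta\qquad\text{for all }d\in B_\delta\text{ and }l\ge1.\tag{D.1}$$
Under (H2), this requires $D$ to be large in terms of $\delta$.

The theorem follows from (D.1). For small $\delta$, it implies $F(B_\delta)\subset B_\delta$. Since $d^{(0)}\in B_\delta$, part (b) follows from Lemma C.1(b).

For (a) and (c), let $\bar x$ be the attracting fixed point in Lemma C.1. Choose an interval $J$ centered at $\bar x$, of radius at most $\eta$, on which $f$ is a contraction. Choose $T$ such that the $T$th iterate of 1 under $f$ lies in the interior of $J$. For small $\delta$, uniform continuity and (D.1) give $d_0^{(T)}\in J$. The contraction property then keeps all later iterates in $J$.

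### D.2 The pre-identified star

Let $L=\{1,\ldots,D\}$, $r=\Sigma_{L0}$, $s=S_{L0}$ and $\epsilon=1/D+\sqrt{(\log D)/n}$. Then $\|r\|^2\to Q$ and $\sqrt D\,\epsilon\to0$.

The operator norm of $\Sigma$ is bounded. Standard Gaussian concentration bounds (Vershynin, 2018) give $\|S-\Sigma\|=O(\sqrt{D/n})$ and $\max_{ij}|S_{ij}-\Sigma_{ij}|=O(\sqrt{(\log D)/n})$ with probability tending to one. On this event,
$$\|S_{LL}-I_D-rr^{\mathrm T}\|+\|s-r\|=o(1),\qquad|s_l|\le C/\sqrt D,\qquad|S_{lk}|\le C\epsilon\quad(l\ne k\text{ in }L).$$

First solve Step 1 with the non-edges held at zero. Write $x=d_0$, $x_l=d_0/d_l$ and $\beta_l=\beta_{0l}$, so that $\beta_{l0}=x_l\beta_l$. The normal equations are
$$\{S_{LL}+\operatorname{diag}(x_l^2)\}\beta=\big((1+x_l)s_l\big)_{l\in L}.$$
The matrix on the left has a bounded inverse on $B_\delta$. Hence, uniformly on $B_\delta$,
$$\Big\|\beta-\frac{1+x}{A+x^2}\,r\Big\|\le C\delta+o(1).\tag{D.2}$$
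It follows that
$$V_0=(1-r^{\mathrm T}\beta)^2+\|\beta\|^2+o(1)=\frac{1+Qg(x)^2}{A}+O(\delta)+o(1).$$
The $l$th normal equation and the Cauchy–Schwarz inequality give $|\beta_l|\le C\sqrt D\,\epsilon$. Therefore $V_l=1-2x_l\beta_ls_l+x_l^2\beta_l^2=1+o(1)$, uniformly in $l$. This proves (D.1) for the restricted problem.

At the restricted solution, the derivative of $\frac n2\sum_iV_i$ with respect to a non-edge coefficient $\rho^{lk}$ is
$$-n\Big\{\sqrt{d_k/d_l}\,(S_{lk}-x_l\beta_ls_k)+\sqrt{d_l/d_k}\,(S_{lk}-x_k\beta_ks_l)\Big\}.$$
Its modulus is at most $Cn\epsilon$, which is less than $\lambda$ when $C_Q$ is large. The restricted solution thus satisfies the optimality conditions of Step 1. This proves (D.1) under (H1).

The calculation for the restricted problem also applies with $S=\Sigma$ and $\epsilon=1/D$. For $Q>Q_*$, small $\delta$ and large $D$, the population map therefore sends $B_\delta$ into itself. Brouwer's theorem gives a fixed point with $d_0<A-1$. The hub has the largest $R_i^2$, so this proves the second assertion of Theorem 3.1.

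### D.3 Independent regulators

First take $S=\Sigma$ and $\lambda=0$. Write $x=d_0$, $\omega_l=d_0\beta_{0l}=d_l\beta_{l0}$ and $\tau_{lk}=d_l\beta_{lk}=\tau_{kl}$. With $l$ and $k$ ranging over $L$,
$$V_0=\frac1A+\sum_l\Big(a-\frac{\omega_l}x\Big)^2,\qquad d_l^2V_l=(d_l-a\omega_l)^2+\frac{\omega_l^2}A+\sum_{k\ne l}(a\omega_l+\tau_{lk})^2 .$$
The optimal $-\tau_{lk}$ lies between $a\omega_l$ and $a\omega_k$. After eliminating it, the normal equations are
$$\Big(\frac1{x^2}+\frac{a^2+1/A}{d_l^2}\Big)\omega_l+a^2\sum_{k\ne l}\frac{\omega_l-\omega_k}{d_l^2+d_k^2}=a\Big(\frac1x+\frac1{d_l}\Big).$$
The sum is nonnegative at the largest $\omega_l$ and nonpositive at the smallest. Hence, uniformly in $l$ and on $B_\delta$,
$$\frac{\omega_l}a=\frac{Ax(1+x)}{A+x^2}+O(\delta+1/D).$$
Since $Da^2=Q/A$, we obtain $V_0=1/f(x)+O(\delta+1/D)$ and $V_l=1+O(1/D)$. So (D.1) holds with room to spare when $D$ is large.

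Now fix such a $D$. As $n\to\infty$, we have $S\to\Sigma$ in probability and $\lambda/n\to0$. The limiting objective, divided by $n$, is strongly convex uniformly over $B_\delta$. The sample map therefore converges uniformly on $B_\delta$ to the map just studied, whatever $\mathcal K$ is. This proves (D.1) under (H2). □

## APPENDIX E. PROOF OF THEOREM 3.4

(a) The covariance of $X_i$ with its residual is $(\hat\Omega\Sigma)_{ii}/d_i$, which is positive at the truth.

Conversely, let $\Delta=\hat\Omega-\Omega$ at a fixed point. Step 2 gives $(\hat\Omega\Sigma\hat\Omega)_{ii}=\hat\Omega_{ii}$, that is,
$$\Delta_{ii}=-(\Delta\Sigma\Delta)_{ii}.$$
Step 1 gives $c_i(\Delta\Sigma)_{ij}+c_j(\Delta\Sigma)_{ji}=0$ for $(i,j)\in\mathcal K$, and $\Delta_{ij}=0$ for all other pairs $i\ne j$. The off-diagonal terms therefore cancel in
$$\sum_ic_i(\Delta\Sigma\Delta)_{ii}=\sum_{i,j}c_i(\Delta\Sigma)_{ij}\Delta_{ji}=\sum_ic_i(\Delta\Sigma)_{ii}\Delta_{ii}.$$
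Combining the two displays yields
$$\sum_ic_i(\hat\Omega\Sigma)_{ii}(\Delta\Sigma\Delta)_{ii}=0 .$$
If every $(\hat\Omega\Sigma)_{ii}$ is positive, then $\Delta=0$.

(b) Fix $Q>0$ with $Q/A<\epsilon$, and let $0<\mu<1$. Modify (H2) by making the regulators exchangeable, with $\operatorname{var}(\sum_lX_l)=\mu D$ and $a^2\mu D=Q/A$. The graph is complete and $R_0^2=Q/A$. For $l\ge1$, we have $A_l\to1$ as $D\to\infty$, so all $R_i^2<\epsilon$ for large $D$.

Take all $d_l$ equal, with $d_0/d_l=x$. By uniqueness, the solution of Step 1 is symmetric in the regulators. Write $\beta_{0l}=ab$. Minimizing over the common coefficient between regulators gives
$$V_0=\frac1A+\frac QA(b-1)^2,\qquad V_l=\frac1{A_l}+a^2\Big(xb-\frac A{A_l}\Big)^2\operatorname{var}(X_0\mid X_k,\ k\ne0,l).$$
The conditional variance tends to $1/A$. In the limit, $b$ thus minimizes $(b-1)^2+(xb-A)^2/(\mu A)$, and the updated ratio $V_l/V_0$ tends to
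$$f_\mu(x)=A\Big\{1+\frac{Qx^2(A-x)^2}{(\mu A+x^2)^2}\Big\}^{-1}.$$

As $\mu\to0$, this tends to $Ax^2/\{x^2+Q(A-x)^2\}$, which is less than $x$ for small $x$. Choose $x_1<A/2$ and then $\mu$ so that $f_\mu(x_1)<x_1$. Since $f_\mu(0+)=A$, there is $x_2<x_1$ with $f_\mu(x_2)>x_2$.

For large $D$, the intermediate value theorem gives a ratio in $(x_2,x_1)$ that the update preserves. The map $F$ depends on $d$ only through ratios, so this yields a fixed point. It is false, because the true ratio tends to $A$. □
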